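# A Faber–Manteuffel theorem for alternating preconditioners and two-step splitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step splitting methods alternate between two preconditioners, so the Faber–Manteuffel theorem does not say when a short recurrence accelerates them optimally. We study this question for the flexible generalized conjugate residual method with $m$ preconditioners $P_j$ used cyclically, in an arbitrary inner product. We assume that no $AP_j^{-1}$ has zero in its field of values, and that one of them has a minimal polynomial of degree at least $3(s+m)^2$. We prove that $s$ previous directions suffice, up to terms that vanish uniformly with the tolerance of the inner solves, if and only if two conditions hold: all preconditioners span the same pencil with $A$, and the adjoint of each preconditioned matrix is an affine function of one of the $s$ preceding ones. If the recurrence is required only for exact solves, we obtain the same characterization for preconditioners in general position and for two further classes. For complex symmetric matrices $W+\mathrm iT$ with linearly independent positive semi-definite parts, and real positive definite preconditioners that are not all proportional, the conditions single out the scale splittings, that is, the real combinations of $W$ and $T$.

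*MSC:* 65F10, 65F08

*Keywords:* Complex symmetric linear systems; Two-step iteration methods; Variable preconditioning; Short recurrences; Inexact implementation

## 1. Introduction

Many iterations for a nonsingular system $Ax=b$, $A\in\mathbb C^{n\times n}$, have the form

$$x^{(k+1)}=x^{(k)}+\alpha_kP_k^{-1}(b-Ax^{(k)}),\qquad P_{k+m}=P_k, \tag{1}$$

with nonsingular matrices $P_k$ and scalars $\alpha_k$. The case $m=2$ has been studied intensively for $A=W+\mathrm iT$, where $W$ and $T$ are real, symmetric and positive semi-definite. The MHSS and PMHSS methods of Bai, Benzi and Chen [2,3] use $\alpha V+W$ and $\alpha V+T$, with $V$ positive definite. The CRI method [4] and the DSS method [5] use $\alpha T+W$ and $\alpha W+T$. Huang, Wang, Xu and Cui [1] introduced the following generalization of the DSS method.

**The two-step parameterized (TSP) iteration method:** For $\alpha,\omega,\delta>0$, apply (1) with

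$$P_0=\omega W+T,\quad P_1=\delta T+W,\quad \alpha_{2k}=\alpha(\omega-\mathrm i),\quad \alpha_{2k+1}=\alpha(1-\mathrm i\delta). \tag{2}$$

The matrices in (2) are proportional when $\omega\delta=1$, but the best stationary parameters in [1, Tables 1–3] are far from this case. The iteration counts in [1] fall further under GMRES, whose storage grows with every step. This raises the question of which iterations (1) can be accelerated optimally by a short recurrence.

For $m=1$ the answer is the theorem of Faber and Manteuffel [6]; see also Joubert and Young [7] and the survey [8]. Unless its minimal polynomial has small degree, the preconditioned matrix must be normal with collinear eigenvalues. For changing preconditioners one uses flexible methods [9–11], which in general orthogonalize against all previous directions. Their convergence is studied in [10–13].

Several short recurrences with more than one preconditioner are known. Solves with members of one pencil generate rational Krylov spaces [14], which have short recurrences in the Hermitian case [15,16]. Alternating a unitary matrix with its inverse gives the five-diagonal matrices of [17]. Bridson and Greif [18] found a short recurrence for their multipreconditioned conjugate gradient method when $A=P_0+P_1$. These are sufficient conditions. We know of no published converse for alternating preconditioners.

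To state our converse, put $X_k=AP_k^{-1}$, read its index modulo $m$, and consider the following conditions.

- **(C1)** $P_l\in\operatorname{span}\{A,P_j\}$ for all $j$ and $l$.
- **(C2)** For every $k$ there is an $l\in\{k-s,\dots,k-1\}$ with $X_k^\dagger\in\operatorname{span}\{I,X_l\}$.

Suppose that no $X_j$ has zero in its field of values, and that some $X_j$ has a minimal polynomial of degree at least $3(s+m)^2$. Theorem 4.1 shows that (C1) and (C2) are necessary and sufficient for a recurrence with $s$ previous directions that is stable under small errors in the inner solves. No commutativity, symmetry or diagonalizability is assumed.

The stability requirement can be dropped if the $X_j$ are normal with the same eigenspaces (Theorem 3.1), if they are in general position (Theorem 3.2), or if (C1) is already known (Theorem 4.2). We do not prove that it can always be dropped.

As in [6], normality is obtained by testing the recurrence near eigenvectors. However, there is no longer a Krylov space, because the search space depends on the earlier step lengths. We replace it by a topological argument and an interpolation argument.

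Section 2 describes the method and proves sufficiency. Sections 3 and 4 prove necessity for exact and for inexact solves. Section 5 applies the results to known splittings, and Section 6 contains concluding remarks.

Throughout, $(x,y)=y^*Bx$ with $B$ Hermitian positive definite. Norms, orthogonality, normality and the adjoint $X^\dagger$ refer to this inner product. We call $X$ *definite* if $(Xv,v)\ne0$ for all $v\neq0$. Inverses of definite matrices are definite, and so are their compressions to subspaces. We write $G_j=X_j^{-1}$ and $K=s+m$, where $s\ge1$. The largest degree of the minimal polynomials of the $X_j$ is denoted by $d$.

## 2. The flexible GCR method with alternating preconditioners

The minimal residual acceleration of (1) is the flexible form of the generalized conjugate residual (GCR) method [9,10]. We stop the inner solves by a relative residual test, as in the inexact TSP method of [1].

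**The flexible GCR method:** Given $x^{(0)}$ and a tolerance $\eta\ge0$, for $k=0,1,\dots$ and as long as $r_k=b-Ax^{(k)}\ne0$:

1. Find $z_k$ with $\|r_k-P_kz_k\|\le\eta\|r_k\|$, and put $w_k=Az_k$.
2. Compute $\displaystyle p_k=z_k-\sum_{j<k}\frac{(w_k,Ap_j)}{(Ap_j,Ap_j)}\,p_j$.
3. Compute $\displaystyle x^{(k+1)}=x^{(k)}+\frac{(r_k,Ap_k)}{(Ap_k,Ap_k)}\,p_k$.

A run with $\eta=0$ is called *exact*. For Hermitian positive definite $A$ and $B=A^{-1}$, the method is the flexible conjugate gradient method [11].

Let $\mathcal U_k=\operatorname{span}\{w_0,\dots,w_{k-1}\}$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal U_k$. Then $r_k=(I-\Pi_k)r_0$.

**We assume from now on that all $X_j$ are definite.** This is the usual condition that excludes breakdown. It gives a constant $\gamma>0$ such that $|(w_k,r_k)|\ge\gamma\|w_k\|\|r_k\|>0$ for all small $\eta$. Since $r_k\perp\mathcal U_k$, it follows that

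$$\operatorname{dist}(w_k,\mathcal U_k)\ge\gamma\|w_k\|. \tag{3}$$

The terms with $j<k-s$ in step 2 are measured by

$$\Delta_s(\eta)=\sup\frac{\|\Pi_{k-s}w_k\|}{\|w_k\|}.$$

The supremum is over all $r_0$, all runs with tolerance $\eta$, and all steps $k>s$ of these runs. An empty supremum is zero.

**Definition 2.1.** The preconditioners have *memory $s$* if $\Delta_s(0)=0$. They have *stable memory $s$* if $\Delta_s(\eta)\to0$ as $\eta\to0$.

Thus memory $s$ means that keeping only the last $s$ directions changes no exact run. Stable memory $s$ implies memory $s$.

**Theorem 2.1.** *If (C1) and (C2) hold, then $\Delta_s(\eta)=O(\eta)$ as $\eta\to0$.*

**Proof.** Constants may depend on $A$, $B$ and the $P_j$, but not on the run. Fix a step $k>s$ and take $l$ from (C2). The space $\mathcal V_l=\mathcal U_l\oplus\mathbb Cr_l$ has dimension $l+1$ and contains $r_0,\dots,r_l$.

We have $G_jw_j=r_j+O(\eta)\|w_j\|$, and (C1) gives $G_l\in\operatorname{span}\{I,G_j\}$. Hence $G_lw_j$ lies within $O(\eta)\|w_j\|$ of $\mathcal V_l$ for $j<l$. The same holds directly for $j=l$. By (3), the normalized vectors $w_0,\dots,w_l$ form a basis of $\mathcal U_{l+1}$ with bounded condition number. So every unit vector of $G_l\mathcal U_{l+1}$ lies within $O(\eta)$ of $\mathcal V_l$. These two spaces have equal dimension, so their roles can be exchanged. Therefore

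$$\operatorname{dist}(X_lv,\mathcal U_{l+1})=O(\eta)\|v\|\qquad(v\in\mathcal V_l). \tag{4}$$

Let $v\in\mathcal U_{k-s}\subset\mathcal U_l$. By (C2) and (4), $X_k^\dagger v$ lies within $O(\eta)\|v\|$ of $\mathcal U_k$, which is orthogonal to $r_k$. Thus

$$(w_k,v)=(r_k,X_k^\dagger v)+O(\eta)\|w_k\|\|v\|=O(\eta)\|w_k\|\|v\|.\qquad\blacksquare$$

**Remark 2.1.** The estimate (4) uses only (C1), and holds for every $l$ with $r_l\ne0$. For $\eta=0$, Theorem 2.1 is essentially the mechanism behind the recurrences of [15–17]. Our main contribution is its converse.

## 3. Necessity of the conditions for the exact method

We first treat normal matrices $X_j$ with the same eigenspaces. Index these eigenspaces by a set $\Sigma$ with $d$ elements. Let $\lambda_j(t)$ be the eigenvalue of $X_j$ at $t\in\Sigma$, and put $g_j=1/\lambda_j$. Each function $\lambda_j$ is injective.

**Lemma 3.1.** *In this setting, assume memory $s$. Let $j\ge0$ and $j+s<k<d$, and let $t_0,\dots,t_{k-1}\in\Sigma$ be distinct. Put $R_l=\prod_{h=j+1}^{l-1}(1-g_h(t_h)\lambda_h)$. Then there are constants $c_l$ such that*

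$$\frac{\overline{\lambda_k(t)}-\overline{\lambda_k(t_j)}}{g_j(t)-g_j(t_j)}=\sum_{l=j+1}^{k-1}c_l\,\lambda_l(t)R_l(t)\qquad\text{for all }t\in\Sigma\setminus\{t_0,\dots,t_j\}. \tag{5}$$

**Proof.** Choose a further point $t_k$, and unit eigenvectors $u_0,\dots,u_k$ belonging to $t_0,\dots,t_k$. Consider the exact run with $r_0=\sum_h\varepsilon^hu_h$, and write $r_l=\sum_h\varepsilon^h\rho_l^\varepsilon(t_h)u_h$. We claim that, as $\varepsilon\to0$,

$$\rho^\varepsilon_l\to\rho_l:=\prod_{h<l}(1-g_h(t_h)\lambda_h)\quad\text{on }\{t_0,\dots,t_k\},\qquad 0\le l\le k.$$

Assume this for all indices below $l$. The function $\rho_l^\varepsilon$ minimizes $\sum_h\varepsilon^{2h}|f(t_h)|^2$ over $f\in1+\operatorname{span}\{\lambda_h\rho_h^\varepsilon:h<l\}$. The values of the functions $\lambda_h\rho_h$, $h<l$, at $t_0,\dots,t_{l-1}$ form a nonsingular triangular matrix. So some admissible $f$ with bounded coefficients vanishes at these points, and the minimum is $O(\varepsilon^{2l})$. Hence $\rho_l^\varepsilon(t_h)\to0$ for $h<l$. It follows that $\rho^\varepsilon_l$ tends to the unique element of $1+\operatorname{span}\{\lambda_h\rho_h:h<l\}$ that vanishes at $t_0,\dots,t_{l-1}$. This element is $\rho_l$, which proves the claim.

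Since $\rho_k(t_k)\neq0$, we have $r_k\ne0$ for small $\varepsilon$. Then $\mathcal U_k$ is the orthogonal complement of $r_k$ in $\operatorname{span}\{u_0,\dots,u_k\}$. Memory $s$ gives $X_k^\dagger w_j\perp r_k$, so $X_k^\dagger w_j\in\mathcal U_k$. In the limit,

$$\overline{\lambda_k}\,\lambda_j\rho_j=\sum_{l<k}c_l\lambda_l\rho_l\quad\text{on }\{t_0,\dots,t_k\}.$$

The values at $t_0,\dots,t_{k-1}$ determine the $c_l$. As $t_k$ was arbitrary, the identity holds on $\Sigma$. Evaluation at $t_0,\dots,t_j$ gives $c_0=\dots=c_{j-1}=0$ and $c_j=\overline{\lambda_k(t_j)}$. Now move the term with $l=j$ to the left and divide by $\rho_{j+1}=\lambda_j\rho_j\,(g_j-g_j(t_j))$. ∎

**Theorem 3.1.** *Let the $X_j$ be normal with the same eigenspaces, and let $d\ge3K^2$. Then memory $s$ implies (C1) and (C2).*

**Proof.** We use (5) for $0\le j<m$ and $j+s<k\le j+K$. For each $j$, these $k$ cover all residues modulo $m$.

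*Step 1: the eigenvalues are related by Möbius maps on a large subset of $\Sigma$.* We begin with the Loewner matrix argument of rational interpolation [19]. Fix a set $\Sigma_0$ consisting of $K$ points $\tau_1,\dots,\tau_K$ and $m-1$ further points. Take $t_0,\dots,t_{j-1}$ among the latter, fix $t_{j+1},\dots,t_{k-1}$ outside $\Sigma_0$, and let $t_j$ run through the $\tau_h$. The right sides of (5) lie in a space of dimension at most $K-1$. Hence there are constants $a_h$, not all zero, with

$$\sum_{h=1}^K a_h\frac{\overline{\lambda_k}-\overline{\lambda_k(\tau_h)}}{g_j-g_j(\tau_h)}=0\quad\text{on }\Sigma\setminus\Sigma_0 .$$

Clearing denominators gives $\overline{\lambda_k}\,q(g_j)=p(g_j)$, with polynomials $p$ and $q\not\equiv0$ of degree at most $K-1$. So $\overline{\lambda_k}$ is a rational function of $\lambda_j$ of degree at most $K-1$, outside $\Sigma_0$ and at most $K-1$ other points.

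Apply this to the $2m-1$ pairs of residues that contain $0$. Since $m\le K-1$, we discard at most $(2K-1)(K-1)$ points in all. The remaining set $\Sigma'$ has more than $K^2+2K$ points, and on it

$$\overline{\lambda_j}=\Phi_j(\lambda_0),\qquad \overline{\lambda_0}=\Psi_j(\lambda_j)\qquad\text{for all } j,$$

with rational functions of degree at most $K-1$.

Let a bar on a rational function denote conjugation of its coefficients. The map $\bar\Psi_j\circ\Phi_j$ has degree at most $(K-1)^2$ and more than $(K-1)^2+1$ fixed points, so it is the identity. Therefore $\Phi_j$ is a Möbius map. So is $M_j=\bar\Phi_j\circ\Phi_0$, and $\lambda_j=M_j(\lambda_0)$ on $\Sigma'$.

Identify $\Sigma'$ with a subset of the Riemann sphere by means of $\lambda_0$. Let $\xi_j$ be the pole of $M_j$, and $\xi_j'$ the pole of $\Phi_j$. These poles lie outside $\Sigma'$. The equality $\xi_k'=\xi_l$ holds exactly when

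$$\overline{\lambda_k}=\mu+\nu\lambda_l\quad\text{on }\Sigma'\quad\text{for some }\mu\text{ and }\nu\ne0. \tag{6}$$

Conjugating (6) shows that this relation between $k$ and $l$ is symmetric.

*Step 2: comparison of poles.* Take all nodes $t_h$ in $\Sigma'$, and regard both sides of (5) as rational functions. The left side is a quotient of two Möbius maps with the same zero. So it is a nonzero constant or a Möbius map with pole $\xi'_k$. The difference of the two sides has at most $K$ poles, counted with multiplicity, and more than $K$ zeros. Hence it vanishes identically.

Let $c_l$ be the last nonzero coefficient in (5). We have $\lambda_hR_h=\lambda_h(t_h)(R_h-R_{h+1})$, and no zero of a factor of $R_{l+1}$ is a pole of another factor. Hence the right side has a pole at $\xi_l$, whose order is the number of $h\in\{j+1,\dots,l\}$ with $\xi_h=\xi_l$. Comparison with the left side shows that

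$$l\ \text{ is the first index larger than } j \text{ with }\ \xi_l=\xi_k'. \tag{7}$$

Taking $k=j+s+1$, we find that every $k$ satisfies (6) with some $l\in\{k-s,\dots,k-1\}$. By symmetry, every $l$ satisfies (6) with some $k$.

*Step 3: the relations hold on all of $\Sigma$.* Let the residues of $k$ and $l$ satisfy (6). Choose $j\equiv l-1$, and take the representative $k$ with $j+s<k\le j+K$. By (7), only $c=c_{j+1}$ is nonzero. Thus

$$\overline{\lambda_k(t)}-\overline{\lambda_k(t_j)}=c\,\lambda_l(t)\,(g_j(t)-g_j(t_j)). \tag{8}$$

This holds on $\Sigma'$ as an identity of rational functions, and on $\Sigma\setminus\Sigma'$ by Lemma 3.1.

On $\Sigma'$, equations (6) and (8) give $g_l=a+a'g_j$ with $c=-\nu a'\lambda_l(t_j)$. The constants $a$ and $a'$ are unique, so they do not depend on the nodes. Substituting them into (8), we obtain for every $t\in\Sigma$

$$\overline{\lambda_k(t)}-\mu-\nu\lambda_l(t)=\nu\lambda_l(t_j)\,\big[1-\lambda_l(t)\,(a+a'g_j(t))\big].$$

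The left side does not depend on $t_j$, and $\lambda_l$ is injective. So both sides vanish. This means that $X_k^\dagger=\mu I+\nu X_l$ and $P_l=aA+a'P_{l-1}$. By Step 2, the first relation gives (C2). The second holds for every $l$, and iterating it around the cycle gives (C1). ∎

We now turn to matrices that need not commute. The following notion describes a run that may continue in a new direction after it has terminated.

**Definition 3.1.** Let $X_0,X_1,\dots$ be definite. For unit vectors $v_0,\dots,v_k$, put $\mathcal U_j=\operatorname{span}\{X_hv_h:h<j\}$. The vectors form a *chain* if

$$v_j\perp\mathcal U_j\quad(j\le k),\qquad v_j\in\mathcal U_{j+1}+\mathbb Cv_{j+1}\quad(j<k).$$

The chain has a *break* at $j<k$ if $v_j\in\mathcal U_{j+1}$. It is *attainable* if there is a sequence of exact runs whose lines $\mathbb Cr_j$ converge to $\mathbb Cv_j$ for all $j\le k$.

Definiteness gives $\dim\mathcal U_j=j$. The chains without breaks are exactly the normalized residuals of exact runs, up to unimodular factors. By continuity, memory $s$ implies that every attainable chain with $k>s$ satisfies

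$$X_kv_k\perp\mathcal U_{k-s}. \tag{9}$$

**Lemma 3.2.** *Let $u$ be a unit eigenvector of $X_0$, and let $\hat X_j$ be the compression of $X_j$ to $u^\perp$. If $v_1,\dots,v_k$ is a chain for $\hat X_1,\hat X_2,\dots$, then $u,v_1,\dots,v_k$ is a chain for $X_0,X_1,\dots$. If the first chain is attainable and the eigenspace containing $u$ has dimension one, then the second chain is attainable.*

**Proof.** The first statement follows from $\mathcal U_j=\mathbb Cu\oplus\operatorname{span}\{\hat X_hv_h:1\le h<j\}$ for $j\ge1$.

Limits of attainable chains are attainable. For the second statement we may therefore assume that $v_1,\dots,v_k$ has no break. Let $G_0u=gu$. Choose $f\in v_1+\mathbb Cu$ with a nonzero spectral component in the generalized eigenspace of $g$. For $\mu$ near $g$, start an exact run with

$$w_0=(G_0-\mu I)^{-1}f,\qquad r_0=G_0w_0=f+\mu w_0 .$$

The function $w_0$ has a pole at $\mu=g$, whose leading coefficient is an eigenvector for $g$. Hence $\mathbb Cw_0\to\mathbb Cu$ as $\mu\to g$. The residual $r_1$ is the component of $f$ orthogonal to $w_0$, so $r_1\to v_1$. There is no later break, so the later residual lines converge by continuity of the orthogonal projections. ∎

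**Lemma 3.3.** *Suppose that every eigenvector of $X_0$ is an eigenvector of every $X_j^\dagger$, including $X_0^\dagger$. Then $X_0$ is normal, and every $X_j$ is scalar on each eigenspace of $X_0$.*

**Proof.** The orthogonal complement of the span of the eigenvectors is invariant under $X_0$ and contains no eigenvector. So it is zero. If $X_0u=\lambda u$, then $X_0^\dagger u=\bar\lambda u$, so different eigenspaces are orthogonal. Every nonzero vector of an eigenspace is an eigenvector of $X_j^\dagger$. Hence $X_j^\dagger$ is scalar on each eigenspace, and so is $X_j$. ∎

We define *general position of depth $k$* recursively. Depth $0$ imposes no condition. Depth $k$ means that $X_0$ has only algebraically simple eigenvalues and that, for each of its eigenvectors, the sequence $\hat X_1,\hat X_2,\dots$ is in general position of depth $k-1$. This holds, for example, for all families close enough to a commuting normal family with simple eigenvalues.

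**Theorem 3.2.** *Let $X_0,X_1,\dots$ be in general position of depth $K$, and let $n\ge3K^2$. Then memory $s$ implies (C1) and (C2).*

**Proof.** Let $u$ be a unit eigenvector of $X_0$, and let $s<k\le K$. Suppose that the component $y$ of $X_k^\dagger u$ orthogonal to $u$ is nonzero.

For $j=1,\dots,k-1$, let $v_j$ be a unit eigenvector of the compression of $X_j$ to $\{u,v_1,\dots,v_{j-1}\}^\perp$. There are at least two eigenlines, so we can take $v_j$ not parallel to the projection of $y$ onto this space. Then $y$ has a nonzero projection onto $\{u,v_1,\dots,v_{k-1}\}^\perp$. Normalize it to obtain $v_k$. By repeated use of Lemma 3.2, $u,v_1,\dots,v_k$ is an attainable chain. But $u\in\mathcal U_{k-s}$ and $(X_kv_k,u)=(v_k,y)\ne0$, which contradicts (9).

Thus Lemma 3.3 applies, and all $X_j$ are diagonal in one orthonormal basis. For $j<m$, general position says that $X_j$ has distinct eigenvalues on any $n-j$ of the basis vectors. So all its eigenvalues are distinct, and Theorem 3.1 applies with $d=n$. ∎

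## 4. Necessity of the conditions for the inexact method

Without general position, a compression may have multiple eigenvalues or only one eigenline. The next two lemmas remove these two obstacles.

**Lemma 4.1.** *Stable memory $s$ implies (9) for every chain with $k>s$.*

**Proof.** It suffices to find runs, with tolerances tending to zero, whose residual lines converge to the lines of the chain. Suppose that this has been done up to index $j$, and rescale the runs so that $r_j\to v_j$. Continue them with $w_j=X_jr_j+\tau v_{j+1}$, which needs tolerance $O(\tau)$. Then $r_{j+1}$ converges to the component of $v_j$ orthogonal to $\mathcal U_j+\mathbb C(X_jv_j+\tau v_{j+1})$.

If there is no break at $j$, take $\tau=0$. The limit is then a nonzero multiple of $v_{j+1}$.

If there is a break, then $X_jv_j\in\beta v_j+\mathcal U_j$ with $\beta\ne0$, and $v_{j+1}\perp v_j$. For $\tau>0$ the limit is

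$$\frac{\tau}{|\beta|^2+\tau^2}\,(\tau v_j-\bar\beta v_{j+1}).$$

Its line tends to $\mathbb Cv_{j+1}$ as $\tau\to0$. A diagonal choice of runs completes the induction. ∎

We use the following standard fact [20, Chapters 3 and 5]. Let $E$ be a holomorphic vector bundle over a compact complex manifold, with rank equal to the dimension of the manifold. If some holomorphic section has a finite nonempty zero set, then every continuous section has a zero. Indeed, the Euler number of $E$ is the sum of the local indices of the holomorphic section, and these indices are positive.

**Lemma 4.2.** *Let $X_0,\dots,X_{k-1}$ be definite operators on a space $\mathcal H$ of dimension $N>k$. For every unit vector $y\in\mathcal H$ there is a chain with $v_k=y$.*

**Proof.** We may assume $k\ge1$. Let $\mathcal F$ be the manifold of flags

$$0=\mathcal U_0\subset\mathcal U_1\subset\dots\subset\mathcal U_k\subset y^\perp,\qquad\dim\mathcal U_j=j.$$

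Put $\mathcal U_{k+1}=\mathcal U_k\oplus\mathbb Cy$ and $Q_j=\mathcal U_{j+1}\cap\mathcal U_j^\perp$. The bundle

$$E=\bigoplus_{j=0}^{k-1}\operatorname{Hom}(Q_j,\mathcal U_{j+2}^\perp)$$

has rank $\sum_{j<k}(N-j-2)$, which is the dimension of $\mathcal F$.

We first construct a section whose zeros give the required chains. Let $j<k$ and $q\in Q_j$. Since $G_j$ is definite, there is a unique $w\in\mathcal U_j$ such that $v_j(q):=G_j(q+w)$ is orthogonal to $\mathcal U_j$. The map $v_j$ is linear, and for $q\ne0$,

$$(v_j(q),q)=(G_j(q+w),q+w)\ne0.$$

So the line $L_j=v_j(Q_j)$ is a complement of $\mathcal U_{j+1}^\perp$ in $\mathcal U_j^\perp$. The same holds for $L_k=\mathbb Cy$. Let $\sigma_j(q)$ be the last component of $v_j(q)$ in the direct sum

$$\mathcal H=\mathcal U_{j+1}\oplus L_{j+1}\oplus\mathcal U_{j+2}^\perp .$$

Then $\sigma=(\sigma_j)$ is a continuous section of $E$. By construction, $X_jL_j+\mathcal U_j=\mathcal U_{j+1}$. At a zero of $\sigma$ we also have $L_j\subset\mathcal U_{j+1}+L_{j+1}$, so unit vectors of $L_0,\dots,L_k$ form a chain.

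It remains to show that $\sigma$ has a zero. Let $E'$ be the quotient of $\operatorname{Hom}(\mathcal U_k,\mathcal H)$ by the subbundle of maps $F$ with $F\mathcal U_j\subset\mathcal U_{j+1}$ for $1\le j\le k$. This is a holomorphic bundle. Restricting $F$ to each $Q_j$ and projecting onto $\mathcal U_{j+2}^\perp$ identifies $E'$ continuously with $E$.

Choose an orthonormal basis $e_1,\dots,e_N$ with $e_{k+1}=y$, and let $D$ be the cyclic shift $e_j\mapsto e_{j+1}$. It defines a holomorphic section of $E'$. The zeros of this section are the flags with $D\mathcal U_j\subset\mathcal U_{j+1}$ for $1\le j\le k$, and the coordinate flag is one of them.

The operator $D$ is unitary with simple eigenvalues, and none of its eigenvectors is orthogonal to $y$. Hence none of $\mathcal U_1,\dots,\mathcal U_k$ is invariant under $D$. At a zero we therefore have $\mathcal U_{j+1}=\operatorname{span}\{w,Dw,\dots,D^jw\}$ for $j\le k$, where $w$ spans $\mathcal U_1$. So there is a unique monic polynomial $p$ of degree $k$ such that $p(D)w$ is a multiple of $y$, and this multiple is nonzero.

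The vector $y$ has a nonzero component along every eigenvector of $D$, so $p(D)$ is nonsingular. Thus $p$ determines $\mathbb Cw$, and hence the flag. The coefficients of $p$ are holomorphic functions on the zero set, which is a compact analytic set. They are constant on each of its finitely many connected components. The zero set is therefore finite and nonempty, and the fact quoted above applies. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $X_0,\dots,X_{m-1}$ be definite, let $s\ge1$, and let $d\ge3(s+m)^2$. The following statements are equivalent.*

1. *The preconditioners have stable memory $s$.*
2. *Conditions (C1) and (C2) hold.*
3. *$\Delta_s(\eta)=O(\eta)$ as $\eta\to0$.*

**Proof.** In view of Theorem 2.1, we need only show that the first statement implies the second. By Lemma 4.1, all chains satisfy (9).

Let $u$ be a unit eigenvector of $X_0$, let $s<k\le K$, and let $y\perp u$ be a unit vector. Since $n>K$, Lemma 4.2 gives a chain $v_1,\dots,v_k=y$ for the compressions of $X_1,X_2,\dots$ to $u^\perp$. By Lemma 3.2 and (9), $(X_ky,u)=0$. As $y$ is arbitrary, $u$ is an eigenvector of $X_k^\dagger$. These $k$ cover all residues modulo $m$. By Lemma 3.3, $X_0$ is normal and every $X_j$ is scalar on its eigenspaces.

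Next, take a common orthonormal eigenbasis, fix $j<m$, and delete any $j$ basis vectors. Restrict the shifted sequence $X_j,X_{j+1},\dots$ to the span of the remaining vectors. Any chain for this restriction becomes a chain for the original sequence when the deleted vectors are placed in front of it. So all chains for the restriction satisfy (9).

Since $n-j>K$, the argument just given shows that the restriction of $X_0$ is scalar on each eigenspace of the restriction of $X_j$. We can keep any two prescribed basis vectors. Hence $X_0$ and $X_j$ have the same eigenspaces, and Theorem 3.1 gives (C1) and (C2). ∎

**Remark 4.1.** By periodicity, (C2) for $s\ge m$ is the same condition as (C2) for $s=m$. So, under the hypotheses of Theorem 4.1, stable memory $s$ implies stable memory $\min\{s,m\}$. Some lower bound on $d$ is needed, since $\Delta_s=0$ whenever $n\le s+1$.

Lemma 4.2 also settles the exact problem for preconditioners from one pencil.

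**Theorem 4.2.** *If (C1) holds and $d\ge3K^2$, then memory $s$ implies (C2).*

**Proof.** All $G_j$ are nonconstant affine functions of $G_0$, so the $X_j$ have the same invariant subspaces and the same eigenspaces. By Theorem 3.1, it suffices to show that $X_0$ is normal.

Restrict the problem to a cyclic subspace of dimension $d$. Memory $s$ is preserved, and all eigenspaces now have dimension one. Let $u$ be a unit eigenvector. The compressions to $u^\perp$ represent the induced maps on the quotient by $\mathbb Cu$. So they have the same finitely many eigenlines, and their inverses are still affine functions of each other.

Let $y\perp u$ be a unit vector that is orthogonal to none of these eigenlines. Choose a multiple $k$ of $m$ with $s<k\le K$, and a chain $v_1,\dots,v_k=y$ for the compressions. If it had a break at $j$, then $\operatorname{span}\{\hat X_hv_h:1\le h\le j\}$ would contain $v_1,\dots,v_j$. This space would be invariant under the inverses of the compressions and orthogonal to $y$, which is impossible. So the chain has no break.

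By Lemma 3.2, the chain $u,v_1,\dots,v_k$ is attainable, and (9) gives $(X_0y,u)=0$. Such vectors $y$ are dense in the unit sphere of $u^\perp$. By Lemma 3.3, applied to $X_0$ alone, the restriction of $X_0$ is normal.

Hence the minimal polynomial of $X_0$ has simple roots. Any two eigenvectors with different eigenvalues lie in a cyclic subspace of dimension $d$, so they are orthogonal. Thus $X_0$ is normal. ∎

For $m=1$, condition (C1) is empty, and Theorem 4.2 gives the classical condition $X_0^\dagger\in\operatorname{span}\{I,X_0\}$ of [6,7] for large $d$.

## 5. Comparison of the TSP method with some known ones

**Theorem 5.1.** *Let $A=W+\mathrm iT$, where $W$ and $T$ are real, symmetric, positive semi-definite and linearly independent. Let the $P_j$ be real, symmetric, positive definite and not all proportional.*

1. *If all $P_j$ are real combinations of $W$ and $T$, then for $B=P_0^{-1}$ the $X_j$ are definite and the preconditioners have stable memory $m$.*
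2. *Conversely, let $d\ge3(s+m)^2$. If, in some inner product, the $X_j$ are definite and the preconditioners have stable memory $s$, then all $P_j$ are real combinations of $W$ and $T$.*

**Proof.** For the first statement, note that one real congruence diagonalizes $W$, $T$ and all $P_j$. Hence the $X_j$ are normal for $B=P_0^{-1}$, and $X_j^\dagger=\bar AP_j^{-1}$. Their eigenvalues are nonzero and lie in the closed first quadrant, so they are definite. Since $A$ is not a multiple of a real matrix, $\operatorname{span}\{A,P_j\}=\operatorname{span}\{W,T\}$. This gives (C1). The span contains $\bar A$, so $X_j^\dagger\in\operatorname{span}\{I,X_j\}$, which is (C2) for $s=m$.

For the converse, Theorem 4.1 gives (C1). Choose $P_l$ not proportional to $P_0$. Then $P_l=aA+a'P_0$ with $a\ne0$. Solving for $A$ and taking real and imaginary parts shows that $W$ and $T$ span the same real space as $P_0$ and $P_l$. By (C1), every $P_j$ lies in this space. ∎

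Thus the TSP, DSS and CRI matrices, and the PMHSS matrices with $V=W$, have stable memory two. In contrast, suppose that $V$, $W$ and $T$ are linearly independent and that $d\ge3(s+2)^2$. Then the PMHSS matrices have stable memory $s$ in no inner product that makes both $X_j$ definite. This includes MHSS, where $V=I$.

**Theorem 5.2.** *Assume (C1). After $k$ steps, the residual norm of exact flexible GCR is at most that of any affine combination of the iterates $x^{(0)},\dots,x^{(k)}$ of (1). This holds for the same initial guess and every choice of complex $\alpha_0,\dots,\alpha_{k-1}$.*

**Proof.** We may assume that flexible GCR has not terminated. By (4), $X_l\mathcal V_l\subset\mathcal U_{l+1}$. If the residual $\tilde r_l$ of (1) lies in $r_0+\mathcal U_l\subset\mathcal V_l$, then

$$\tilde r_{l+1}=\tilde r_l-\alpha_lX_l\tilde r_l\in r_0+\mathcal U_{l+1}.$$

So all residuals in question lie in $r_0+\mathcal U_k$, where $r_k$ has the smallest norm. ∎

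**Remark 5.1.** Consider (2) with $\omega\delta\ne1$ and $B=P_0^{-1}$, in the setting of Theorem 5.1. Exact flexible GCR then needs only two previous directions. In this norm, $2k$ of its steps are at least as accurate as $k$ TSP iterations, or $k$ TSP-preconditioned GMRES iterations, with the same $\omega,\delta$ and any $\alpha$.

After one initial solve, each step costs one solve. To see this, update $Br_k$ and $BAp_k$ by the recurrences. For even $k$, the vector $z_k=Br_k$ is available, and one solve gives $Bw_k$. For odd $k$, one solve gives $z_k$, and writing $A=aP_0+a'P_1$ gives $Bw_k=az_k+a'Br_k$.

**Example 5.1.** Let $A$ and the $P_j$ be Hermitian positive definite, and let $B=A^{-1}$. The $X_j$ are self-adjoint and positive, so (C2) holds for $s\ge m$. Suppose that $s\ge m$ and $d\ge3(s+m)^2$. Then flexible conjugate gradients has stable memory $s$ if and only if (C1) holds. The relation $A=P_0+P_1$, used in [18] for a different algorithm, is a special case.

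**Example 5.2.** Let $A=P+P^*$ be positive definite, with $P$ lower triangular. Take $P_0=P$, $P_1=P^*$ and $B=A^{-1}$. Then both $X_j$ are definite, (C1) holds, and $X_0^\dagger=X_1$. So these alternating triangular solves have stable memory one.

For $m=2$, condition (C2) permits only two patterns when neither $X_j$ is scalar. Either each $X_j^\dagger$ is affine in $X_j$, as for TSP, or each is affine in the other matrix, as in Example 5.2.

## 6. Concluding remarks

For definite preconditioned matrices and $d\ge3(s+m)^2$, we have determined all cyclic families of preconditioners with stable memory $s$. They lie in one pencil with $A$, and the preconditioned matrices are closed under adjoints up to affine maps. In the setting of Theorem 5.1, the scale splittings are therefore the only alternating real preconditioners with such a recurrence.

Two questions remain open. We have not tried to find the best bound on $d$. Also, Theorem 4.1 uses inexact runs in which the residual drops abruptly, and we do not know whether memory $s$ implies stable memory $s$ for large $d$ outside the cases of Theorems 3.1, 3.2 and 4.2.
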